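# When Can a Dual Function Replace the First Stage? Memory–Pass Bounds for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

DualIV replaces the vector-valued first stage of instrumental variable (IV) regression by one real-valued dual function. We determine, up to logarithmic factors, how much storage any such replacement can save in two models with bounded data and an instrument uniform on $K$ values. An estimator reads $n$ observations $p$ times and keeps $s$ bits, with $s$ at least $d$ times a polylogarithmic factor. For a well-conditioned linear class of dimension $d$, the minimax risk is the unconstrained one multiplied by $1+\min(n,K)/(ps)$. Thus the size of one dual function is both sufficient and necessary. For selecting among $d$ functions, one of them correct, with $n\ge K^2$, the minimax excess risk is $(\sqrt K/n)\sqrt{1+dK/(ps)}$. Here memory times passes must reach the size of the entire first stage. The lower bounds hold for every algorithm and any number of passes.

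## 1 Introduction

Many natural experiments produce an instrument with a large number of values. For example, cases may be assigned at random to one of $K$ examiners, whose identity shifts the treatment $X$ and affects the outcome $Y$ in no other way. A two-stage method first regresses $d$ features of $X$ on this instrument [2]. It thereby builds a table of $dK$ numbers in order to estimate $d$ coefficients.

Muandet, Mehrjou, Lee and Raj [1] object to this intermediate step. Their method, DualIV, solves a saddle-point problem whose only auxiliary object is a real-valued dual function, here a table of $K$ numbers. They formulate it for general function classes and suggest stochastic gradient descent for large samples. They also hypothesize that the dual function is easier to obtain than the vector-valued first stage.

In this paper, we ask how far this saving can go. Could something smaller than a dual function do the job? Is one dual function always enough? Sample complexity alone cannot tell, since an unrestricted estimator may compute the first stage internally. We therefore restrict memory and the number of passes over the data, and nothing else.

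With bounded data and a uniform instrument, both answers are negative.

- For well-conditioned linear classes, optimal accuracy requires memory times passes of order $\min(n,K)$, even for a single coefficient (Theorem 1).
- For selecting the correct function from $d$ candidates with $n\ge K^2$, it requires order $dK$, up to logarithms (Theorem 2).

Both theorems give the whole trade-off up to logarithms, provided the memory exceeds $d$ by a polylogarithmic factor.

Section 2 describes the model and earlier work. Section 3 states the results and the inequality behind both lower bounds. Section 4 gives the matching algorithm, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Instrumental variable regression with limited memory

We observe $n\ge2$ independent copies of $(X,Y,Z)$, where $Z$ is uniform on $[K]=\{1,\dots,K\}$, $|Y|\le2$, and
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0 .$$
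The function $f^*$ belongs to a known class $\mathcal F$. The risk considered in [1] is $R(f)=\frac12\mathbb E(Y-\mathbb E[f(X)\mid Z])^2$. Its excess has the dual form
$$R(f)-R(f^*)=\max_{u:[K]\to\mathbb R}\ \mathbb E[(f(X)-Y)u(Z)]-\tfrac12\mathbb E\,u(Z)^2, \tag{1}$$
with maximizer $u(z)=\mathbb E[f(X)-Y\mid Z=z]$.

In [1] the dual function also depends on $Y$. The maximum is then $\frac12\mathbb E(\mathbb E[f(X)\mid Y,Z]-Y)^2$, which in general differs from $R(f)$. Our algorithm uses (1), as do [4, 5]. Our lower bounds apply to either choice.

**Definition.** A *$(p,s)$-estimator* reads the sample $p$ times in the same order and retains a state of $s$ bits between observations. Each update is an arbitrary measurable function of the state, the current observation, its position and the pass number. The output is a function of the final state. All these functions may depend on unlimited randomness independent of the data.

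We write $N=\min(n,K)$. The letters $c,C,C_0$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. Logarithms are natural unless a base is shown.

### 2.1 Previous work

The dual approach originates in [3], and statistical guarantees for it appear in [4, 5]. Minimax lower bounds for IV regression [6, 7] place no restriction on the estimator. In that setting, the role of $\sqrt K$ with many weak instruments is well understood [8, 9]. For streaming data, Chen et al. [10] either store a first-stage matrix or assume two draws of $X$ for each draw of $Z$. We know of no earlier multi-pass lower bound for IV regression.

Memory lower bounds are known for ordinary regression [11, 12], for detecting planted structure [13, 14] and for uniformity testing [15]. The estimator in Section 4 is a split-sample IV statistic [25] stored in a CountSketch [24]. Its two variants follow the two streaming testers of Canonne and Yang [16].

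**Origins of the techniques.** The closest tool is due to Hadar, Liu, Polyanskiy and Shayevitz [17]. They show that $k$ bits of interaction carry $O(k)$ Fisher information about a correlation bounded away from $\pm1$. Lemma 3 is an $L^2$ analogue of their tensorization argument, with an additional gain for sparse inputs.

Fisher information under resource constraints is also used in [18, 19]. Our direct-sum and data-processing steps follow [20, 21], and stopping a protocol that has revealed too much is a familiar device in that literature. The Brownian interpolation comes from [22, 23].

## 3 Limits of the dual formulation

### 3.1 Linear classes

Let $\phi$ be a known feature map into $\mathbb R^d$ with $\|\phi\|^2\le d$. Suppose that $f^*=\theta^{*\top}\phi$, where $\theta^*$ lies in
$$\Theta=\{\theta:\|\theta\|\le1,\ \sup_x|\theta^\top\phi(x)|\le1\}.$$
Assume that the instrument has known strength $\gamma$, in the sense that
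$$\gamma^2I\preceq\Gamma\preceq2\gamma^2I,\qquad \Gamma=\mathbb E\big[\mathbb E[\phi(X)\mid Z]\,\mathbb E[\phi(X)\mid Z]^\top\big].$$
The excess risk of $\theta^\top\phi$ is then of order $\gamma^2\|\theta-\theta^*\|^2$. Let $\mathcal M_{\rm lin}$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$ over $(p,s)$-estimators, for the worst feature map.

**Theorem 1.** *Let $d\le K$, $0<\gamma\le1/12$ and $s\ge C_0d\log(nK)$. Put*
$$r=\frac d{n\gamma^2}+\frac{dK}{n^2\gamma^4},\qquad \kappa=1+\frac N{ps}.$$
*Then, for every $p\ge1$,*
$$c\min\Big\{1,\frac{r\kappa}{\log^6(e\kappa)}\Big\}\le\mathcal M_{\rm lin}\le C\min\Big\{1,\ r\Big(1+\frac{N\log^2(nK)}{ps}\Big)\Big\}.$$
*For the lower bound, the condition on $s$ can be relaxed to $s\ge\log_2(n+1)$.*

### 3.2 Finite classes

Now let $\mathcal F=\{f_1,\dots,f_d\}$ with $|f_j|\le2$. The estimator must output a member of $\mathcal F$, as a minimizer of (1) does. Let $\mathcal M_{\rm fin}$ be the minimax value of $\mathbb E[R(\hat f)-R(f^*)]$ over $(p,s)$-estimators, for the worst such class. No assumption on instrument strength is made.

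**Theorem 2.** *Let $d,K\ge2$, $n\ge K^2$ and $s\ge C_0d\log^2(nd)$. Then, for every $p\ge1$,*
$$\frac c{\log^3n}\cdot\frac{\sqrt K}n\sqrt{1+\frac{dK}{ps}}\ \le\ \mathcal M_{\rm fin}\ \le\ C\log^2(nd)\cdot\frac{\sqrt K}n\sqrt{1+\frac{dK}{ps}}.$$
*For the lower bound, $s\ge d$ suffices. It holds for the coordinate functions $f_j(x)=x_j$, with $\varepsilon$ independent of $Z$.*

### 3.3 Interpreting the thresholds

In Theorem 1, $\min(1,r)$ is the order of the risk without a memory constraint. When $r$ is small, staying within a constant factor of it forces $ps$ to be at least a constant multiple of $N$. A dual function needs about $N$ entries to describe its values on the sample. The saving sought in [1] is therefore available for these classes, and no reformulation can enlarge it by more than logarithmic factors.

In Theorem 2 the saving disappears. The table $(\mathbb E[f_j(X)\mid Z=k])_{j,k}$ has $dK$ entries, and $ps$ must be about that large. Consider a method that stores only a dual function and a weight for each candidate, about $K+d$ numbers. Up to logarithms, it needs $\min(d,K)$ passes to be optimal. With boundedly many passes it loses a factor $\sqrt{\min(d,K)}$.

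### 3.4 Theoretical analysis

When the first stage is unknown, information about $f^*$ comes from comparing observations with the same instrument value. The following lemma limits how much of that comparison can pass between two parts of the stream. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector and $H$ for entropy.

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K$ be independent. Let $\Pi$ be a finitely valued random variable given which $\alpha$ and $\beta$ are independent. Let $t_k=t_k(\alpha_k,\beta_k)$ be bounded vectors with $\mathbb E[t_k\mid\alpha_k]=\mathbb E[t_k\mid\beta_k]=0$, and put $T=\sum_kt_k$.*

*(a) We have*
$$\|\mathbb E[T\mid\Pi,\beta]\|_2^2\le\sum_k\Big(\|\mathbb E[t_k\mid\Pi,\alpha_{>k},\beta]\|_2^2+\|\mathbb E[t_k\mid\Pi,\alpha,\beta_{<k}]\|_2^2\Big).$$

*(b) Let $E_k\in\sigma(\alpha_k)$ and $F_k\in\sigma(\beta_k)$ be events of probability $q>0$. Suppose that $\|t_k\|\le b$ everywhere and $\|t_k\|^2\le qb^2$ outside $E_k\cap F_k$. Then*
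$$\|\mathbb E[T\mid\Pi,\beta]\|_2^2\le96\,qb^2H(\Pi).$$

The bound in (b) does not depend on $K$, and with $q=1$ it applies to all bounded $t_k$.

For Theorem 1, we split the score according to the time scale on which two observations are compared, and apply (b) at every scale. For Theorem 2, an estimator might concentrate its memory on a promising candidate. We handle this by stopping it once it has spent too much information on that candidate, and then apply (a).

## 4 Sketched DualIV

Both upper bounds use one statistic. Let $A\in\mathbb R^D$ and $V\in\mathbb R$ be functions of an observation, with $\|A\|^2\le16D$ and $|V|\le4$. Put $\bar A=\mathbb E[A\mid Z]$ and $\bar V=\mathbb E[V\mid Z]$. Let $B$ and $m$ be powers of two with $2B\le n$.

If $n\ge K$, draw pairwise independent uniform buckets $\mathrm{bk}:[K]\to[m]$ and, independently, four-wise independent uniform signs $\mathrm{sg}:[K]\to\{\pm1\}$. Set $\chi(k,k')=\mathrm{sg}(k)\mathrm{sg}(k')\mathbf 1\{\mathrm{bk}(k)=\mathrm{bk}(k')\}$ and
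$$G=\frac K{B^2}\sum_{i'=1}^B\ \sum_{i=B+1}^{2B}A_iV_{i'}\,\chi(Z_i,Z_{i'}). \tag{2}$$
The first half of the batch is summarized by $m$ signed bucket sums of $V$. When $V$ is a residual, these form a compressed dual function.

If $n<K$, cut the batch into consecutive groups of size $2\min(m,B)$. Compute (2) within each group using $\chi(k,k')=\mathbf 1\{k=k'\}$, and let $G$ be the average. This stores at most $m$ pairs $(Z_i,V_i)$.

In both cases $G$ is a sum over the stored entries. For a power of two $p'\le m$, it can therefore be computed in $p'$ passes with $O(m/p'+D)$ numbers.

**Lemma 4.** *We have $\mathbb EG=\mathbb E[\bar A\bar V]$ and*
$$\|G-\mathbb EG\|_2^2\le C\Big(1+\frac Nm\Big)\Big(\frac{D\|\bar V\|_2^2+\|\bar A\|_2^2}B+\frac{DK}{B^2}\Big)+\frac2m\|\bar A\|_2^2\|\bar V\|_2^2 .$$

> **Algorithm 1: Sketched DualIV**
>
> 1. Set $\theta_0=0$ and $T=\lfloor\log_2(n/4)\rfloor$.
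> 2. For $t=1,\dots,T$:
>    - compute $G_t$ from the next $2\cdot2^t$ observations with fresh randomness, using $A=\phi(X)$ and $V=\theta_{t-1}^\top\phi(X)-Y$;
>    - set $\theta_t=\mathrm{Proj}_\Theta\big(\theta_{t-1}-2G_t/(3\gamma^2)\big)$.
> 3. Return $\theta_T$.

For a finite class, we compute $G$ with $A=V=f_j(X)-Y$ for every $j$. We repeat this on several batches and return the candidate with the smallest median.

## 5 Conclusion

For well-conditioned linear classes, one dual function has the right size for an intermediate object. For selection from a finite class, no estimator avoids the cost of the full first stage. In both cases passes and memory can be exchanged, and only their product matters, up to logarithms and within the stated ranges.

The lower bounds extend to every model containing our examples. The upper bounds use a uniform discrete instrument. We leave open (i) the logarithmic factors, (ii) finite classes with $n<K^2$, and (iii) whether a dual function suffices for ill-conditioned linear classes, including infinite-dimensional kernel classes.

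## Broader impact

This work is theoretical. It quantifies the accuracy lost when a causal analysis with many instruments is compressed to fit a memory budget.

## Appendix A Proofs

We call the values of $Z$ *cells*. Both lower bounds are bounds on a Bayes risk, so we may assume that the estimator is deterministic.

### A.1 Proof of Lemma 3

**Part (a).** Consider the projections $P_k=\mathbb E[\,\cdot\mid\Pi,\alpha_{\ge k},\beta]$ and $Q_k=\mathbb E[\,\cdot\mid\Pi,\alpha,\beta_{\le k}]$. Given $\Pi$, the two families act on different factors of a product space, so they commute. Hence
$$D_k=(P_k-P_{k+1})(Q_k-Q_{k-1}),\qquad k\in[K],$$
are projections, orthogonal to each other and to $P_{K+1}$.

The first factor annihilates $t_{k'}$ for $k'>k$, and the second does so for $k'<k$. Thus $D_kT=(I-P_{k+1})(I-Q_{k-1})t_k$. The $t_k$ are independent and centered, so Bessel's inequality gives
$$\|P_{K+1}T\|_2^2\le\sum_k\big(\|t_k\|_2^2-\|D_kT\|_2^2\big)\le\sum_k\big(\|P_{k+1}t_k\|_2^2+\|Q_{k-1}t_k\|_2^2\big).$$

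**Part (b).** Fix $k$. Given $(\Pi,\alpha_{>k},\beta_{<k})$, the variables $\alpha_k,\beta_k$ are independent. Denote their conditional laws by $\mu',\nu'$ and their unconditional laws by $\mu,\nu$. Put
$$\delta=\mathrm{TV}(\mu',\mu),\quad x=\mu'(E_k),\quad y=\nu'(F_k),\quad \mathcal D_k=\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu).$$
The chain rule gives $\sum_k\mathbb E\mathcal D_k=I(\alpha;\Pi)+I(\beta;\Pi)\le2H(\Pi)$.

We have $P_{k+1}t_k=\int t_k(\cdot,\beta_k)\,d\mu'$, while the integral against $\mu$ vanishes. Its squared length is therefore at most $4b^2\delta^2$, and at most $4qb^2\delta^2$ outside $F_k$. By Jensen's inequality it is also at most $b^2(x+q)$. Splitting according to whether $y>2q$, we obtain
$$\|P_{k+1}t_k\|_2^2\le12qb^2\,\mathbb E\delta^2+b^2\,\mathbb E[(x+q)y\mathbf 1\{y>2q\}]. \tag{3}$$
By Pinsker's inequality, the first term is at most $6qb^2\mathbb E\mathcal D_k$.

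For the second, let $u=x/q-1$, $v=y/q-1$ and $\psi(z)=\min(|z|,z^2)$. Data processing and the inequality $(1+z)\log(1+z)-z\ge\psi(z)/3$ give
$$\psi(u)+\psi(v)\le3\mathcal D_k/q.$$
Since $\mathbb Ex=\mathbb Ey=q$ and $\mathbb E[xy]=\mathbb P(E_k\cap F_k)=q^2$, we have $\mathbb E[uv]=0$. Using $u_-,v_-\le1$, it follows that
$$\mathbb E[u_+v_+]\le\mathbb E[u_+v_-+u_-v_+]\le\mathbb E[\psi(u)+\psi(v)].$$
Finally, $(x+q)y\mathbf 1\{y>2q\}\le2q^2u_+v_++4q^2\psi(v)$. The second term of (3) is thus at most $18qb^2\mathbb E\mathcal D_k$. The same bounds hold for $Q_{k-1}t_k$, and summing over $k$ proves (b). ∎

### A.2 Proof of the lower bound in Theorem 1

**Hard instances.** Divide the cells into $d$ groups of size $\lfloor K/d\rfloor$ or $\lceil K/d\rceil$, and let $j(k)$ be the group of cell $k$. Put
$$h(z)=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\},\qquad \rho^2=\frac{16\gamma^2K}{d\lfloor K/d\rfloor}.$$
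Then $\rho\asymp\gamma$ and $\rho\le1/2$.

Fix $a\in[-1,1]^d$ and $\omega\in\{\pm1\}^K$. Given $Z=k$, draw $(v,Y)$ with density
$$1+\rho\,\omega_k\,v\,h(y-a_{j(k)}v)$$
with respect to the uniform law on $\{\pm1\}\times[-2,2]$. Set $X=(j(Z),v)$, $\phi(j,v)=\sqrt d\,v\,e_j$ and $\theta^*=a/\sqrt d$.

The error $\varepsilon=Y-a_{j(k)}v$ has the symmetric conditional density $\frac18\sum_v\mathbf 1\{|\varepsilon+a_{j(k)}v|\le2\}$. Also $\mathbb E[v\mid Z=k]=\rho\omega_k/4$, so $\Gamma$ is diagonal with entries in $[\gamma^2,2\gamma^2]$. These laws therefore belong to the model.

**Reduction to Fisher information.** Draw $\omega$ uniformly. Let $\mathcal I(a)$ be the trace of the Fisher information of the final state, with $\omega$ averaged out. Each state probability is continuously differentiable in $a$, and is either always positive or always zero.

Give the $a_j$ independent priors with density $h$, whose Fisher information is $\pi^2$. The van Trees inequality [26] bounds a scalar Bayes squared error below by the reciprocal of the sum of the prior information and the expected Fisher information. Applying it to each coordinate and using Jensen's inequality gives
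$$\mathcal M_{\rm lin}\ge\big(\pi^2+\sup_a\mathcal I(a)/d\big)^{-1}.$$
Write $S=ps$ and $\mathcal I_\infty=n\rho^4\min(n/K,\rho^{-2})\asymp d/r$. It suffices to prove that $\mathcal I(a)\lesssim\mathcal I_\infty$ and that, when $S<N$,
$$\mathcal I(a)\lesssim\Lambda^6\,\mathcal I_\infty S/N,\qquad\Lambda=\log(eN/S). \tag{4}$$
From now on $a$ is fixed.

**Poisson arrivals.** Let observations arrive at the points of a unit-rate Poisson process on $[0,\tau)$, where $\tau=2n$. In each pass the estimator processes at most the first $n$ arrivals. The counter this requires becomes part of the state, which now takes at most $4^s$ values.

Let $M$ be the final state and $U$ the score of the arrivals given $\omega$. At least $n$ points arrive with a probability that is at least $1/2$ and does not depend on $a$. Hence
$$\mathcal I(a)\le2\|\mathbb E[U\mid M]\|_2^2.$$
The cells, each with its $\omega_k$, are now independent. Given $\omega$, so are disjoint time intervals.

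**The score.** If $|\varepsilon_i|<1$, write $\varepsilon_i=\sigma_i\bar\varepsilon_i$ with $\bar\varepsilon_i=|\varepsilon_i|$. Otherwise put $\bar\varepsilon_i=\varepsilon_i$ and let $\sigma_i$ be an auxiliary fair sign. The *record* of arrival $i$ consists of its time and $(Z_i,v_i,\bar\varepsilon_i)$. Since $h$ is even, the $\sigma_i$ are independent fair signs given $\omega$ and all records. For an interval $J$, let $O_J$ denote its records, and let $D_J$ denote its records and signs.

Put $g_i=\rho v_ih(\bar\varepsilon_i)$ and $c_i=-\rho h'(\bar\varepsilon_i)/(1-g_i^2)$, so that $|c_i|\le3\rho$. The identity $\omega/(1+\omega g)=(\omega-g)/(1-g^2)$ gives
$$U=\sum_i\sigma_ic_i(\omega_{Z_i}-g_i)\,e_{j(Z_i)}.$$
In particular $\|U\|_2^2\lesssim n\rho^2$.

Let $\mu_J(k)=\mathbb E[\omega_k\mid O_J]$. One record changes a posterior mean from $\mu$ to $(\mu+g_i)/(1+\mu g_i)$. Successive posterior means thus form a martingale with increments at most $2\rho$. The posterior mean given record $i$ alone is $g_i$.

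**Time scales.** Level $l$ divides $[0,\tau)$ into intervals of length $L_l=\tau2^{-l}$. Put $\lambda_l=L_l/K$. Let $\mu_{l,i}$ be $\mu_J(Z_i)$ for the level-$l$ interval $J$ containing arrival $i$.

Given that this cell has $\nu$ arrivals in $J$, the martingale property gives $\mathbb E(\mu_{l,i}-g_i)^2\le4\rho^2(\nu-1)$. There are $\tau/\lambda_l$ pairs $(J,k)$, and $\mathbb E[\nu(\nu-1)]=\lambda_l^2$. Therefore
$$\Big\|\sum_i\sigma_ic_i(\mu_{l,i}-g_i)e_{j(Z_i)}\Big\|_2^2\le36\rho^4\tau\lambda_l. \tag{5}$$
For $l=0$ this sum is the conditional mean of $U$ given the data. Together with $\|U\|_2^2\lesssim n\rho^2$, this proves $\mathcal I(a)\lesssim\mathcal I_\infty$.

Now suppose $S<N$. Let $l_0$ be the first level with $\lambda_l\le\rho^{-2}$, and let $l_1>l_0$ be the first with $L_l\le S$. Decompose $U$ according to
$$\omega_{Z_i}-g_i=(\omega_{Z_i}-\mu_{l_0,i})+\sum_{l=l_0+1}^{l_1}(\mu_{l-1,i}-\mu_{l,i})+(\mu_{l_1,i}-g_i).$$
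By (5), the last part has squared norm $O(\rho^4nS/K)$. Call the other parts $U_{l_0},\dots,U_{l_1}$. We will show that
$$\|\mathbb E[U_l\mid M]\|_2^2\lesssim\Lambda^4\rho^4(1+\lambda_l)\,nS/K. \tag{6}$$

**Use of the memory bound.** Let $\Pi_J$ list the states at both endpoints of $J$ in all passes. It takes $e^{O(S)}$ values.

For any partition into intervals, prescribing all the $\Pi_J$ restricts each $D_J$ separately: it must carry each incoming state to the corresponding outgoing state. Given $\omega$ and these states, the $D_J$ are therefore independent, and the law of $D_J$ depends only on $(\omega,\Pi_J)$.

Let $T_J$ be functions of $(D_J,\omega)$ with $\mathbb E[T_J\mid\omega]=0$. By conditional independence, the expected inner product of the conditional means of two distinct terms is $\mathbb E\langle T_J,T_{J'}\rangle=0$. Hence
$$\Big\|\mathbb E\Big[\sum_JT_J\Bigm| M\Big]\Big\|_2^2\le\sum_J\|\mathbb E[T_J\mid\Pi_J,\omega]\|_2^2. \tag{7}$$

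**Truncation.** Fix $l>l_0$ and write $\lambda=\lambda_l$. For a level-$l$ interval $J$ with dyadic sibling $J'$, put
$$x_{Jk}=\sum_{i\in J:\,Z_i=k}\sigma_ic_i,\qquad \xi_{Jk}=\mu_{J\cup J'}(k)-\mu_J(k).$$
Then $U_l=\sum_{J,k}x_{Jk}\xi_{Jk}e_{j(k)}$. We drop the subscripts.

Both $x$, and $\xi$ conditionally on $O_J$, are sums $W$ of a $\mathrm{Poisson}(\lambda)$ number of martingale differences bounded by $3\rho$. Thus $\mathbb EW^2\le9\rho^2\lambda$. With $t=(3\rho\sqrt{1+\lambda})^{-1}$, Hoeffding's lemma gives
$$\mathbb E\cosh(tW)\le\exp\big(\lambda(e^{1/(2+2\lambda)}-1)\big)\le1+\frac{2\lambda}{1+\lambda}.$$
Since $z^2e^{|z|/2}\lesssim\cosh z-1$, it follows that
$$\mathbb E[W^2\mathbf 1\{|W|>b\}]\lesssim\rho^2\lambda e^{-\Lambda},\qquad b=6\rho\Lambda\sqrt{1+\lambda}.$$

Let $\tilde x=x\mathbf 1\{|x|\le b\}$, $\xi^\circ=\xi\mathbf 1\{|\xi|\le b\}$ and $\tilde\xi=\xi^\circ-\mathbb E[\xi^\circ\mid O_J]$. Each remainder
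$$x\xi-\tilde x\tilde\xi=(x-\tilde x)\xi+\tilde x(\xi-\tilde\xi)$$
has second moment $O(\rho^4\lambda^2e^{-\Lambda})$. The remainders are odd functions of disjoint sets of signs, hence orthogonal. Their total is $O(\rho^4n\lambda S/N)$. This is within the bound (6), because either $N=K$, or $N=n$ and $\lambda\le2n/K$.

**One level.** Let $q=1-e^{-\lambda}$ be the probability that a cell is occupied in an interval. Split $\tilde\xi=\xi'+\xi''$, where $\xi''=\mathbb E[\tilde\xi\mid\omega,O_J]$. Since $\xi^\circ=0$ when the cell is empty in $J'$, we have $|\xi''|\le2qb$ and $|\xi'|\le2b$. Moreover $|\xi'|\le qb$ when the cell is empty in $J'$.

*The terms $\tilde x\xi'$.* Apply (7) to the parent intervals, once for left children and once for right children. Condition on $\omega$, and let $\alpha_k,\beta_k$ be the data of cell $k$ in $J$ and $J'$. Take $\Pi=(\Pi_J,\Pi_{J'})$, and let $E_k,F_k$ be the events that the cell is occupied in $J$ and $J'$.

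The term $\tilde x\xi'e_{j(k)}$ is centered in $\alpha_k$ by sign symmetry, and in $\beta_k$ by construction. It vanishes outside $E_k$. Lemma 3(b) gives $O(qb^4S)$ per interval.

*The terms $\tilde x\xi''$.* Apply (7) at level $l$ and condition further on $O_J$. Let $\alpha_k$ be the signs of cell $k$ in $J$, and let $\beta_k=\omega_k$.

The conditional probability of a value of $\Pi_J$ is an indicator depending on $D_J$, times a probability concerning the outside data that depends only on $\omega$. So $\alpha$ and $\beta$ remain independent given $\Pi_J$. Both $\tilde x$ and $\xi''$ are centered given $O_J$. Lemma 3(b), with trivial events, gives $O(q^2b^4S)$ per interval.

There are $\tau/(K\lambda)$ intervals, and $q(1+\lambda)\le2\lambda$. This proves (6) for $l>l_0$.

*The level $l_0$.* If $l_0=0$, then $U_{l_0}$ has mean zero given the data. Otherwise $\rho^2\lambda_{l_0}>1/2$. Truncate $x$ as before, and repeat the last argument with $\omega_k-\mu_J(k)$ in place of $\xi''$. Each remainder has second moment $O(\rho^2\lambda e^{-\Lambda})=O(\rho^4\lambda^2e^{-\Lambda})$. Each interval contributes $O(b^2S)=O(qb^4S)$. So (6) holds here too.

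**Summation.** There are $O(\Lambda)$ levels with $\lambda_l\le1$, and the remaining $\lambda_l$ form a geometric sequence. Hence $\sum_l\sqrt{1+\lambda_l}\lesssim\Lambda+\sqrt{\lambda_{l_0}}$. By the triangle inequality,
$$\mathcal I(a)\lesssim\Lambda^6\rho^4\frac{nS}K\big(1+\min(n/K,\rho^{-2})\big).$$
Considering $n\ge K$ and $n<K$ separately gives (4). ∎

### A.3 Proof of the lower bound in Theorem 2

**Hard instances.** For a small constant $c_1$, put
$$\bar s=\min(ps/d,K)\ge1,\qquad \rho^2=\frac{c_1K}{n\sqrt{\bar s}\,\log^3n}\le\frac14.$$
Let $(Y,Z)$ have any fixed law with $Z$ uniform and $|Y|\le1$. Draw $\omega\in\{\pm1\}^{d\times K}$ uniformly. Given $\omega$ and $(Y,Z)$, let $\zeta_1,\dots,\zeta_d$ be independent signs, and set $X_j=Y-\zeta_j$.

Under the reference law $\mathbb P_0$, every $\zeta_j$ has conditional mean $\rho\omega_{jZ}$. The law $\mathbb P_j$ differs only in that $\zeta_j$ is fair. Under $\mathbb P_j$ we have $Y=X_j+\zeta_j$ with $\zeta_j$ independent of $Z$. Thus $f^*=f_j$, and every other candidate has excess risk $\rho^2/2$.

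Cut the stream into $K$ blocks of at most $\lceil n/K\rceil$ observations. By a Chernoff bound, with probability at least $1/2$ every cell occurs at most $m=C(n/K^2)\log n$ times in every block. Condition on values of all $(Y_i,Z_i)$ with this property. We will prove that the selected index $\hat\jmath$ satisfies
$$\frac1d\sum_j\mathrm{TV}\big(\mathbb P_0^{\hat\jmath},\mathbb P_j^{\hat\jmath}\big)\le\frac18. \tag{8}$$
Then $\frac1d\sum_j\mathbb P_j(\hat\jmath=j)\le1/d+1/8\le5/8$. The Bayes excess risk is thus at least $3\rho^2/32$, as required.

**A protocol for one candidate.** Fix $j$ and condition on all rows of $\omega$ except $\omega_j$. Let $D$ be the $n$ values of $\zeta_j$. We write $D_J$ for its part in block $J$ and $D^k$ for its part in cell $k$.

Regard each block as a player who receives the state and passes it on. The signs of the other candidates act as private randomness, independent across players. We obtain a protocol with $pK$ rounds. Let $\Pi_J$ list the states that player $J$ receives and sends.

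Steps 1–3 assume $\bar s<K$. In that case $p\le\bar s$, because $s\ge d$.

**Step 1: information under $\mathbb P_0$.** The posterior mean $\mathbb E[\omega_{jk}\mid D^k]$ is a sum of at most $Km$ martingale differences bounded by $2\rho$, as in A.2. It is therefore sub-Gaussian with variance proxy $4\rho^2Km$.

Recall that a centered variable with proxy $\sigma^2$ under $\mu$ has squared mean at most $2\sigma^2\mathrm{KL}(\mu'\|\mu)$ under $\mu'$. Also, a sign with mean $z$ has divergence at most $z^2$ from a fair sign. For small $c_1$, every Markov chain $\omega_{jk}-D^k-W$ thus satisfies
$$I(\omega_{jk};W)\le8\rho^2Km\,I(D^k;W)\le\tfrac12I(D^k;W).$$
Taking $W=(\Pi_J,D^{<k})$ and using the chain rule gives
$$I(\omega_j;\Pi_J)\le\sum_kI(\omega_{jk};\Pi_J,D^{<k})\le\tfrac12I(D;\Pi_J).$$
Since $I(D;\Pi_J)=I(\omega_j;\Pi_J)+I(D;\Pi_J\mid\omega_j)$, we conclude that $I(D_J;\Pi_J)\le2I(D;\Pi_J\mid\omega_j)$.

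Given all of $\omega$, the data of different candidates are independent. Their conditional mutual informations with $\Pi_J$ therefore sum to at most $H(\Pi_J)\le2ps\log2$. Averaging over $j$ and the conditioned rows yields
$$\operatorname{avg}\sum_JI(D_J;\Pi_J)\le3K\bar s. \tag{9}$$

**Step 2: an information bound under every law.** The first $t$ messages satisfy
$$\mathbb P(\pi_{\le t}\mid D)=\prod_JW_J(\pi_{\le t},D_J),$$
where $W_J$ is the probability that player $J$ responds as listed. Let $w_J$ be the mean of $W_J$ under the $\mathbb P_0$-marginal of $D_J$. Then $Q=\prod_Jw_J$ is the law of the messages when the blocks are independent with these marginals. Put $\iota_{J,t}=\log(W_J/w_J)$ and $\iota_t=\sum_J\iota_{J,t}$.

Only the speaker's term changes in a round. The players can therefore pass along the counter $\ell_t=\sum_J\lceil\iota_{J,t}\rceil$. Let $h_0=\lceil100K\bar s\rceil$, and modify the protocol as follows. If $|\ell_t|\le h_0$, the speaker sends the message and $\ell_t$. Otherwise the speaker sends only "stop", and the protocol ends. Call the new transcript $\Pi'$.

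For every $D$, a transcript with $t$ regular rounds has probability at most $e^{h_0}Q(\pi_{\le t})$. Summing over $t$, the counters and the messages gives
$$\sum_{\pi'}\max_D\mathbb P(\pi'\mid D)\le(pK+1)(2h_0+1)^{pK}e^{h_0}.$$
The logarithm of the left side bounds the mutual information. Thus, **under every law of $D$**,
$$I(D;\Pi')\lesssim K\bar s\log n. \tag{10}$$

It remains to bound the probability of stopping under $\mathbb P_0$. In the original protocol, $e^{\iota_t}$ is the likelihood ratio of $(D,\pi_{\le t})$ against $\mathbb P_0^D\otimes Q$. The divergence between the two full laws is
$$\Delta=\sum_J\mathbb E\,\iota_{J,pK}\le\sum_JI(D_J;\Pi_J).$$
This is Gibbs' inequality: for each value of $\Pi_J$, the ratio $W_J/w_J$ is a probability density in $D_J$.

Let $u=h_0-K$. Stopping requires $|\iota_t|\ge u$ for some $t$. By the martingale maximal inequality, $\{\max_t\iota_t\ge u\}$ has probability at most $e^{-u}$ under $\mathbb P_0^D\otimes Q$. By data processing, its $\mathbb P_0$-probability is at most $(\Delta+\log2)/u$. Also $\mathbb P_0(\min_t\iota_t\le-u)\le e^{-u}$, since $e^{-\iota_t}$ is a supermartingale. Together with (9), this gives
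$$\operatorname{avg}\mathbb P_0(\text{stop})\le1/16.$$
The two protocols agree unless the new one stops, so
$$\mathrm{TV}(\mathbb P_0^{\hat\jmath},\mathbb P_j^{\hat\jmath})\le\mathrm{TV}(\mathbb P_0^{\Pi'},\mathbb P_j^{\Pi'})+\mathbb P_0(\text{stop}). \tag{11}$$

**Step 3: second derivatives.** For $\eta\in[-\rho,\rho]^K$, let the entries $z_i$ of $D$ be independent signs with means $\eta_{Z_i}$. Fix an event $E$ determined by $\Pi'$. Its probability $F(\eta)$ is a polynomial. We claim that, for every set $\mathcal A$ of cells,
$$\Big|\sum_{k\in\mathcal A}\partial_k^2F(\eta)\Big|\lesssim\frac nK\sqrt{\bar s}\,\log^2n. \tag{12}$$

The variables $\psi_i=z_i/(1+\eta_{Z_i}z_i)$ are independent, centered and bounded by $2$. Differentiating the likelihood gives
$$\partial_k^2F=\mathbb E\Big[\mathbf 1_E\sum_{i\ne i':\,Z_i=Z_{i'}=k}\psi_i\psi_{i'}\Big].$$
The sum over pairs within a common block, taken over all $k\in\mathcal A$, has second moment at most $32K^2m^2$. Its contribution is within (12).

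For the other pairs, let $y_{Jk}$ be the sum of the $\psi_i$ in block $J$ and cell $k$. For a set $\mathcal G$ of blocks, put
$$x_k=\sum_{J\in\mathcal G}y_{Jk},\qquad x_k'=\sum_{J\notin\mathcal G}y_{Jk}.$$
The sum over pairs in different blocks is the average of $4\sum_{k\in\mathcal A}x_kx_k'$ over a uniformly random $\mathcal G$. Fix $\mathcal G$.

The blocks are independent given $\Pi'$. We apply Lemma 3(a), with $\alpha_k$ and $\beta_k$ the entries of cell $k$ inside and outside $\mathcal G$. Its first term is $\mathbb E[l_k^2x_k'^2]$, where
$$l_k=\sum_{J\in\mathcal G}l_{Jk},\qquad l_{Jk}=\mathbb E[y_{Jk}\mid\Pi',D_J^{>k}].$$
For $J\ne J'$, conditional independence gives $\mathbb E[l_{Jk}l_{J'k}]=\mathbb E[y_{Jk}y_{J'k}]=0$. Each $y_{Jk}$ has variance proxy $4m$. Hence
$$\sum_k\mathbb E\,l_k^2\le8m\sum_{J,k}I(D_J^k;\Pi',D_J^{>k})=8m\sum_JI(D_J;\Pi')\le8m\,I(D;\Pi').$$

By Hoeffding's inequality, $x_k'^2\le8Km\log(32n^5)$ except with probability $1/(16n^5)$. We always have $|l_k|,|x_k'|\le2n$. Using (10),
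$$\sum_k\mathbb E[l_k^2x_k'^2]\lesssim1+K^2m^2\bar s\log^2n\lesssim(n/K)^2\,\bar s\log^4n.$$
The second term of Lemma 3(a) is bounded in the same way. This proves (12).

If $\bar s=K$, take $\Pi'=\hat\jmath$ and never stop. The sum over all pairs has second moment at most $32K(Km)^2$, which gives (12) directly.

**Step 4: interpolation.** Let $\eta_1(t),\dots,\eta_K(t)$ be independent Brownian motions started at $0$, each stopped on reaching $\pm\rho$. Then $F(0)=\mathbb P_j(E)$ and $\mathbb EF(\eta(\infty))=\mathbb P_0(E)$.

Each stopping time has an exponential tail on the scale $\rho^2$, so the largest has mean $O(\rho^2\log n)$. Apply Itô's formula and (12), with $\mathcal A$ the set of coordinates still moving. For small $c_1$,
$$|\mathbb P_0(E)-\mathbb P_j(E)|\le C\rho^2\frac nK\sqrt{\bar s}\,\log^3n\le\frac1{16}.$$
Substituting in (11) and averaging over $j$ and the conditioned rows proves (8). ∎

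### A.4 Proof of Lemma 4

Write $\bar A_k,\bar V_k$ for the conditional means in cell $k$, and first suppose $n\ge K$. Since $\mathbb E\chi(k,k')=\mathbf 1\{k=k'\}$, the statistic is unbiased.

Its mean given $\chi$ is $K^{-1}\sum_{k,k'}\bar A_k\bar V_{k'}\chi(k,k')$. By four-wise independence, the variance of this mean is
$$\frac1{K^2m}\sum_{k\ne k'}\big(\|\bar A_k\|^2\bar V_{k'}^2+\langle\bar A_k,\bar A_{k'}\rangle\bar V_k\bar V_{k'}\big)\le\frac2m\|\bar A\|_2^2\|\bar V\|_2^2.$$

Given $\chi$, the statistic is a two-sample U-statistic with kernel $KAV'\chi(Z,Z')$. Its variance is at most $B^{-1}$ times the sum of the second moments of the kernel's two conditional means, plus $B^{-2}$ times the second moment of the kernel. We have
$$\mathbb E\Big(\sum_{k'}\chi(k,k')\bar V_{k'}\Big)^2\le\bar V_k^2+\frac Km\|\bar V\|_2^2,$$
and likewise for $\bar A$. Also $\mathbb E\chi(Z,Z')^2\le1/K+1/m$. These bounds give the claim.

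If $n<K$, the same calculation without hashing applies to each group. Averaging over the independent groups gives variance at most
$$C\Big(\frac{D\|\bar V\|_2^2+\|\bar A\|_2^2}B+\frac{DK}{B\min(m,B)}\Big).$$
Finally, $1/\min(m,B)\le(1+n/m)/B$. ∎

### A.5 Proofs of the upper bounds

**Theorem 1.** If $r>1$, return $0$. Otherwise run Algorithm 1 with $m\ge256d$.

Let $\Delta_t=\theta_t-\theta^*$. Given the past, $G_t$ has mean $\Gamma\Delta_{t-1}$. In Lemma 4 we have $\|\bar A\|_2^2\le2d\gamma^2$ and $\|\bar V\|_2^2\le2\gamma^2\|\Delta_{t-1}\|^2\le8\gamma^2$. Projection is non-expansive, and $\|I-2\Gamma/(3\gamma^2)\|\le1/3$. Therefore
$$\|\Delta_t\|_2^2\le\Big(\frac19+\frac{32d}{9m}\Big)\|\Delta_{t-1}\|_2^2+C\,4^{T-t}\Big(1+\frac Nm\Big)r.$$
The first coefficient is at most $1/8$, and $8^{-T}\lesssim n^{-3}\le r$. Iterating gives $\|\Delta_T\|_2^2\lesssim(1+N/m)r$.

All stored quantities, and their sensitivity to rounding, are polynomially bounded in $nK$. Thus $O(\log(nK))$ bits per number keep the rounding error of each step below $n^{-2}$, which does not affect the bound. We store the iterate before projection and project it whenever it is used.

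Give each iteration $p'\asymp\max(1,p/T)$ passes. When $p'=1$, all iterations fit into one pass. The memory allows $m\ge256d$ with $m\gtrsim\min\{N,ps/\log^2(nK)\}$, which proves the bound. ∎

**Theorem 2.** We may assume $n\ge C\log(nd)$, since otherwise the bound is trivial. Use an odd number, at least $8\log(nd)$, of disjoint batches with $B\asymp n/\log(nd)$.

We keep one table per candidate, reused across batches, and one accumulator per candidate and batch. With $p$ passes and $O(\log(nd))$ bits per number, the memory allows $m\ge256$ with $m\gtrsim\min\{K,ps/(d\log(nd))\}$. Rounding errors stay below $n^{-2}$.

Put $\delta_j=2(R(f_j)-R(f^*))$ and $\epsilon=\sqrt{K(1+K/m)}/B$. By Lemma 4, the statistic for candidate $j$ has mean $\delta_j$ and variance at most $C(\epsilon\delta_j+\epsilon^2)+2\delta_j^2/m$. By Chebyshev's inequality, it lies within $\delta_j/2+C\epsilon$ of $\delta_j$ with probability at least $3/4$.

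By Hoeffding's inequality, all $d$ medians have this accuracy with probability at least $1-1/n$. The correct candidate has $\delta_j=0$, so on this event the selected one has $\delta_{\hat\jmath}\lesssim\epsilon$. The expected excess risk is $O(\epsilon+1/n)$, which gives the stated bound. ∎
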